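\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{pk}{Prior Knowledge}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{insight}{Insight}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}

\title{Demonstrating Software Reliability when Tests have Arbitrary Memory: Sharp Conservative Bayesian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salako and Zhao studied the least posterior confidence an assessor can have in a bound on a software failure probability, when test outcomes form a first-order Markov chain. They left longer dependence open. This paper solves their problem exactly over all stationary processes, for every test record of at least four executions. For Markov chains of any order we give the exact solution for failure-free records, and matching estimates, governed by a minimum cut, for records with rare failures. The solutions show that: {\bf 1)} with two steps of memory, negative dependence is almost as damaging to failure-free evidence as positive dependence; {\bf 2)} a memory of about $\log_2 s$ steps can conceal unreliability from any record with $s$ rare failures; {\bf 3)} contrary to an earlier conclusion, a few failures do not allow conservative confidence to tend to $1$, even for first-order chains; {\bf 4)} a bound on the correlation between successive hidden states does allow this, whatever the memory of the outcomes, and we find the sharp threshold for that bound.
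\end{abstract}

\section{Introduction}

Operational testing of safety-critical software produces a record of successes and failures. An assessor uses the record to judge whether the \emph{probability of failure per execution} (\emph{pfe}) is at most a required bound $b$. In \emph{conservative Bayesian inference} (CBI), the assessor states a few beliefs and reports the smallest posterior confidence given by any prior that agrees with them.

That figure is conservative only within the chosen family of failure processes. Salako and Zhao \cite{SZ24} enlarged the family from independent, identically distributed (i.i.d.) executions to the two-state Markov chains of Klotz \cite{Klotz}. Their main result (Theorems 2--4 of \cite{SZ24}) concerns the worst case over these chains. But a corrupted internal state, or a spell of bad weather, can affect many later executions. Their discussion therefore asks about longer dependence, up to dependence of each outcome on all earlier ones. We answer that question, with the same objective and the same four beliefs.

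\paragraph{Summary of the paper's contributions}
\begin{enumerate}
\item The exact conservative confidence after failure-free testing, for every memory length $k=1,2,\dots,\infty$ (Theorem~\ref{th:free}).
\item The exact conservative confidence for an arbitrary record, when memory is unrestricted (Theorem~\ref{th:all}). The order of the outcomes matters only through three counts, taken from the record's shortest period.
\item For finite memory and rare failures, upper and lower estimates with the same powers of the test length and of $b$ (Theorem~\ref{th:cut}).
\item A sharp threshold on the strength of dependence, below which confidence tends to $1$ and above which it tends to $0$ (Theorem~\ref{th:gap}). The proof also corrects a conclusion of \cite{SZ24} (Corollary~\ref{cor}).
\end{enumerate}

Section~\ref{s:rel} reviews related work and Section~\ref{s:pre} sets up the problem. Section~\ref{s:main} states the results, and Section~\ref{s:sens} evaluates them numerically. Sections~\ref{s:disc} and~\ref{s:end} discuss and conclude. The proofs are in the appendix.

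\section{Related Work}\label{s:rel}

\subsection{Conservative Bayesian Methods}
CBI originates with Bishop et al.\ \cite{Bishop}. Dependent executions entered it through the Klotz model, first with a known prior density for the \emph{pfe} \cite{SZ23}, and then with the weaker beliefs used here \cite{SZ24}.

Salako and Muhammad have since treated predictive reliability for i.i.d.\ executions \cite{SM25}. They have also characterised extremal priors on finite-dimensional parameter spaces, with two-state chains among their applications \cite{SM26}. That work extends the reduction to discrete priors of Moreno and Cano \cite{MC}. Our Lemma~\ref{lem} is an instance of this known reduction. What it leaves to be done, and what is new here, is to find the extreme likelihoods over processes with memory.

\subsection{Models with Longer Dependence}
Aghazadeh Chakherlou et al.\ \cite{HMM} use a hidden Markov model for Bayesian assessment of language models. Muhammad and Salako \cite{MS26} apply CBI to software that learns, with transition probabilities that vary in time. Their objective is success on the next demand, and their beliefs concern the effectiveness of learning. We know of no earlier solution to the problem of \cite{SZ24} beyond first-order chains.

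Our proofs use several classical ideas. It is folklore that a word of least period $p$ has frequency at most $1/p$; Theorem~\ref{th:all} gives the sharp bound when pair probabilities are prescribed. Theorem~\ref{th:cut} uses the level-set argument from the duality of flows and cuts, the usual maximum likelihood estimate for Markov chains \cite{AG}, and the partition of the de Bruijn graph into rotation cycles (see \cite{Myk}). The operator estimate in Theorem~\ref{th:gap} is the standard one for walks on expanders \cite[Chapter~4]{Vad}.

\section{Preliminaries: a CBI Model of Executions with Memory}\label{s:pre}

\subsection{The Failure Process}
Let $T_i=1$ if execution $i$ fails and $T_i=0$ otherwise. The record is a word $w=w_1\dots w_n$ with $s$ failures, $r$ of which immediately follow a failure. Throughout, $n\ge4$. For a stationary law $P$ of $(T_i)$, write $P(w)$ for the probability that $T_1\dots T_n=w$. Put
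\[
x=P(1),\qquad q=P(01)=P(10).
\]
So $x$ is the \emph{pfe}, $P(00)=1-x-q$ and $P(11)=x-q$. The pair $(x,q)$ ranges over the triangle $\mathcal R=\{0\le q\le\min(x,1-x)\}$. The dependence parameter of \cite{SZ24} is $\lambda=1-q/x$.

We say that $P$ has \emph{type} $-$ if successive outcomes are negatively correlated, that is, $q>x(1-x)$. It has type $+$ if $q<x(1-x)$, and type $0$ if it is i.i.d. Section~\ref{s:rob} deals with the remaining laws.

Let $\M_k$ be the set of stationary Markov chains of order $k$, and $\M_\infty$ the set of all stationary laws. Reducible chains are allowed, as in \cite{SZ24}. Then $\M_1$ is the Klotz model, and $\M_1\subset\M_2\subset\dots\subset\M_\infty$. Every stationary law agrees on words of length $n$ with the chain of order $n-1$ that has the same conditional probabilities. So all $k\ge n-1$ give the same problem as $k=\infty$.

\subsection{The CBI Problem}
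Fix $0\le p_l\le\epsilon<b<\frac12$, with $\epsilon>0$, and $0<\theta<1$. A prior $\Pr$ is a distribution over a family $\mathcal F$ of laws, and $X$ denotes the unknown \emph{pfe}. The \emph{prior knowledge} (PK) is that of \cite{SZ24}, where $\phi_-,\phi_+$ are written $\phi_1,\phi_2$.

\begin{pk}[lower bound] $\Pr(X\ge p_l)=1$.\end{pk}
\begin{pk}[engineering goal] $\Pr(X\le\epsilon)=\theta$.\end{pk}
\begin{pk}[negative dependence] $\Pr(\text{type }-)=\phi_-$.\end{pk}
\begin{pk}[positive dependence] $\Pr(\text{type }+)=\phi_+$. The remaining probability $\phi_0=1-\phi_--\phi_+$ is the confidence in independence, and is given to type $0$.\end{pk}

Write $\phi=\phi_-+\phi_+$ for the total doubt about independence. We seek
\begin{equation}\label{e:prob}
c=\inf\ \Pr(X\le b\mid w)=\inf\frac{\E[P(w)\mathbf 1_{X\le b}]}{\E[P(w)]}\qquad\text{s.t. PK1--PK4},
\end{equation}
over priors on $\mathcal F$ with $\E[P(w)]>0$. We write $c_k$ when $\mathcal F=\M_k$. Thus $c_1$ is the infimum studied in \cite{SZ24}, and $c_k$ is nonincreasing in $k$.

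For each type $\sigma$, define the extreme likelihoods
\[
\ell_\sigma=\inf\{P(w):p_l\le x\le\epsilon\},\qquad u_\sigma=\sup\{P(w):x>b\},
\]
where $P$ ranges over laws of type $\sigma$ in $\mathcal F$. The i.i.d.\ likelihood $L(x)=x^s(1-x)^{n-s}$ is unimodal, so
\begin{equation}\label{e:iid}
\ell_0=\min\{L(p_l),L(\epsilon)\},\qquad u_0=L(\max\{b,s/n\}).
\end{equation}

\begin{lemma}\label{lem}
Suppose $\mathcal F$ contains all Klotz chains whose correlation is sufficiently close to $0$. Then $c=O/(1+O)$, where
\begin{equation}\label{e:odds}
O=\min\left\{\frac{\sum_\sigma(\phi_\sigma-t_\sigma)\ell_\sigma}{\sum_\sigma t_\sigma u_\sigma}\ :\ 0\le t_\sigma\le\phi_\sigma,\ \sum_\sigma t_\sigma=1-\theta\right\}.
\end{equation}
The minimum is attained at one of at most six points: order the three types, and make each $t_\sigma$ in turn as large as possible. Also, for $\sigma\in\{-,+\}$ with $\phi_\sigma>0$,
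\begin{equation}\label{e:sand}
\frac{(\theta-\phi)\,\ell_0}{(1-\theta)\max(u_-,u_+)}\le O\le\frac{\theta\,\ell_0}{\min(\phi_\sigma,1-\theta)\,u_\sigma}.
\end{equation}
\end{lemma}

It remains to find the four numbers $\ell_\pm$ and $u_\pm$.

\section{Conservative Confidence Bounds under Longer Dependence}\label{s:main}

\subsection{Assessment with No Failures}
For $1\le j<n$ and $(x,q)\in\mathcal R$, put $a=1-x-(j-1)q$ and
\[
g_j(x,q)=\begin{cases}a\,(1-q/a)^{n-j}&\text{if }a>q,\\0&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:free}
Let $s=0$, $1\le k\le\infty$ and $j=\min(k,n-1)$. Problem \eqref{e:prob} over $\M_k$ is solved by \eqref{e:iid} and \eqref{e:odds}, with
\[
\ell_-=g_j(\epsilon,\epsilon),\quad \ell_+=g_j(\epsilon,\epsilon(1-\epsilon)),\quad u_+=1-b,\quad
u_-=\begin{cases}(1-b)^n&\text{if }k=1,\\(1-b)^2&\text{if }k\ge2.\end{cases}
\]
\end{theorem}

The case $k=1$ is Theorem 2 of \cite{SZ24}.

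\begin{insight}[negative dependence matters]
Under the Klotz model, a long run of successes rules out an unreliable system with negatively correlated executions. With two steps of memory it does not, since $u_-$ no longer decays with $n$. The system may have a second regime, not yet seen, in which failures and successes alternate.
\end{insight}

\subsection{Assessment with Failures and Unrestricted Memory}
Let $p$ be the \emph{least period} of $w$: the least $p\in\{1,\dots,n\}$ such that $w_i=w_{i+p}$ for all $i\le n-p$. Among the $p$ pairs
\begin{equation}\label{e:pairs}
w_1w_2,\ \dots,\ w_{p-1}w_p,\ w_pw_1,
\end{equation}
let $A$ be the number equal to $00$, $G$ the number equal to $11$, and $B$ the number equal to $01$. There are also $B$ equal to $10$, so $p=A+2B+G$. In the minima below, terms with zero denominator are omitted.

\begin{theorem}\label{th:all}
\leavevmode
\begin{enumerate}
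\item[(i)] If $s\ge1$ and $2\le k\le\infty$, then $\ell_-=\ell_+=0$ over $\M_k$. In this case $c_k=0$ if and only if $p_l=0$ or $\phi\ge\theta$.
\item[(ii)] For every record $w$ and every $(x,q)\in\mathcal R$, the largest value of $P(w)$ among stationary laws with parameters $(x,q)$ is
\begin{equation}\label{e:U}
U(x,q)=\min\left\{\frac{1-x-q}{A},\ \frac qB,\ \frac{x-q}{G}\right\}.
\end{equation}
\item[(iii)] Problem \eqref{e:prob} over $\M_\infty$ is solved by \eqref{e:iid} and \eqref{e:odds}, with $\ell_\pm$ from (i) or Theorem~\ref{th:free}, and
\begin{align*}
u_+&=\max_{b\le x\le1}\min\left\{\frac{x(1-x)}{B},\ \frac{x}{B+G},\ \frac{1-x}{A+B}\right\},\\
u_-&=\max_{b\le x\le1}\min\left\{\frac{(1-x)^2}{A},\ \frac{x^2}{G},\ \frac{x}{B+G},\ \frac{1-x}{A+B}\right\}.
\end{align*}
If failures are rare, in the sense that $B+G\le b(A+B)$, these become
\begin{equation}\label{e:rare}
u_+=\frac{1-b}{A+B},\qquad u_-=\min\left\{\frac{(1-b)^2}{A},\ \frac1{(\sqrt A+\sqrt G)^2}\right\}.
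\end{equation}
\end{enumerate}
\end{theorem}

Formula \eqref{e:U} holds at each point of $\mathcal R$. It can therefore also be used with other beliefs about $(x,\lambda)$, such as those of \cite{SZ23}.

\subsection{Assessment with Failures and Finite Memory}
Fix $k<\infty$. The \emph{de Bruijn graph} has the words of length $k$ as its states, with edges from $v_1\dots v_k$ to $v_2\dots v_k0$ and to $v_2\dots v_k1$. A record that begins and ends with $k$ successes traces a closed walk of $n-k$ steps from the state $o=0^k$. Let $N_e$ count the traversals of edge $e$, and let $N_v$ count the steps taken from state $v$. Put
\[
\widehat L=\prod_{e=(v,v'):\,N_e>0}(N_e/N_v)^{N_e}.
\]
Let $C$ be the number of steps from $o$ to $0^{k-1}1$. This is the number of failure clusters.

Call a set $S$ of states a \emph{trap} if $o\notin S$ and $S$ contains a directed cycle (a loop counts). Define the minimum cut
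\[
\kappa=\min_{\text{traps }S}\ \#\{\text{steps of the walk from }S\text{ to its complement}\}.
\]
The set of all states other than $o$ is a trap, so $\kappa\le C\le s$. For $k=1$ we have $\kappa=C=s-r$. If the record has no $k$ failures in a row, the trap $\{1^k\}$ gives $\kappa=0$.

\begin{theorem}\label{th:cut}
Let $\mathcal F=\M_k$ with $k<\infty$ and $b\le1/(6k)$. Let $w$ begin and end with $k$ successes, and let $1\le s\le nb$.
\begin{enumerate}
\item[(i)] There is a constant $K$, depending only on $k$, such that
\[
K^{-s}\,\Psi\le\max(u_-,u_+)\le K^s\,\Psi,\qquad\text{where }\ \Psi=\left(\frac Cn\right)^{C}\left(\frac{C}{nb}\right)^{\kappa}.
\]
Hence, if $\phi_-,\phi_+>0$ and $\phi<\theta$,
\[
\frac{\theta-\phi}{1-\theta}\,K^{-s}\,\frac{\ell_0}{\Psi}\ \le\ \frac{c_k}{1-c_k}\ \le\ \frac{\theta}{\min(\phi_-,\phi_+,1-\theta)}\,K^{s}\,\frac{\ell_0}{\Psi}.
\]
\item[(ii)] We have $u_\pm\le\widehat L$. Put $\nu=1-ks/(n-k)$ and $\beta=\max\{b,\sqrt{r/(n-k)}\}$. If $1^k$ does not occur in $w$, then $u_+\ge(1-b)\nu\widehat L$. If neither alternating word of length $k$ occurs in $w$, then $u_-\ge(1-2\beta)\nu\widehat L$.
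\item[(iii)] If $2^{k-1}>ks$, then $\kappa=0$. If $2^{k-1}\le s$, then some such record with $s$ failures has $\kappa\ge1$.
\end{enumerate}
\end{theorem}

\begin{insight}[what observed failures rule out]
An unreliable system can explain rare failures by occasionally staying in a trap for a very long time. The record counts against this only if the system has been seen to leave every trap. Up to the constants above, each unit of $\kappa$ multiplies the conservative odds by $nb/C$. By (iii), the least memory that forces $\kappa=0$ for all records with $s$ failures is $(1+o(1))\log_2s$.
\end{insight}

\subsection{Assessment with Limited Strength of Dependence}
Instead of limiting the length of the memory, an assessor may limit how strongly the underlying state persists. Think of $Z_i$ below as the full state of the software and its environment. Fix $0<\rho<1$.

\begin{pk}[limited persistence]
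$T_i=f(Z_i)$ for some function $f$ and some stationary Markov chain $(Z_i)$, on any state space, such that the correlation between any square-integrable function of $Z_1$ and any square-integrable function of $Z_2$ is at most $\rho$.
\end{pk}

Let $\mathcal H_\rho$ be the family of these laws. It contains the Klotz chains with correlation in $[-\rho,\rho]$. Its members need not be Markov of any finite order.

\begin{theorem}\label{th:gap}
Let $\mathcal F=\mathcal H_\rho$, $p_l>0$, $\phi_+>0$ and $\phi<\theta$. For every record, the solution of \eqref{e:prob} satisfies
\begin{equation}\label{e:gap}
\frac c{1-c}\ge\frac{\theta-\phi}{1-\theta}\cdot\frac{\ell_0}{(1-(1-\rho)b)^{\,n-1-2s}}.
\end{equation}
Along any sequence of records with $n\to\infty$ and $s=o(n)$,
\[
\frac1n\log\frac c{1-c}\ \longrightarrow\ \log\frac{1-\epsilon}{1-(1-\rho)b}.
\]
So $c\to1$ if $\rho<1-\epsilon/b$, and $c\to0$ if $\rho>1-\epsilon/b$.
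\end{theorem}

\begin{corollary}\label{cor}
Assume only PK1--PK4, with $\phi_+>0$. For each $1\le k\le\infty$, $c_k\to0$ along any sequence of records with $n\to\infty$ and $s=o(n)$.
\end{corollary}

Insight 3 of \cite{SZ24} concludes that, after a few failures, further successes can take conservative confidence to $1$. Corollary~\ref{cor} with $k=1$ shows that this does not hold for the infimum when $\phi_+>0$. Priors for which confidence tends to $1$ cannot be worst-case for large $n$. The reason is that a chain with \emph{pfe} just above $b$ and correlation near $1$ starts failure bursts even more rarely than an i.i.d.\ process with \emph{pfe} $\epsilon$ fails.

\section{The Sensitivity of Confidence Bounds to Memory}\label{s:sens}

\begin{example}[a protection system]
Take $s=0$, $p_l=0$ and $\phi\le1-\theta$. Let $\epsilon\downarrow0$, so that $\theta$ is the confidence that the software is fault-free. As $n\to\infty$, Theorem~\ref{th:free} gives the limits
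\[
\frac{\theta}{\theta+(1-b)\phi_+}\quad(k=1),\qquad\frac{\theta}{\theta+(1-b)\phi_++(1-b)^2\phi_-}\quad(k\ge2).
\]
The first is the asymptote found in \cite{SZ24}. For $b=10^{-4}$, $\theta=0.7$, $\phi_-=0.2$ and $\phi_+=0.001$, one more step of memory lowers the limit from $0.9986$ to $0.777$.
\end{example}

\begin{example}[an autonomous vehicle]
Take $b=10^{-8}$, $\epsilon=10^{-10}$ and $p_l=10^{-15}$, as in \cite{SZ24}, with $\theta=0.9$ and $\phi_\pm=0.01$. Suppose that only execution $n/2$ fails.

For $k=1$, put $y=q/(1-x)$. The likelihood is $(1-x)^2y^2(1-y)^{n-3}/x$, so $u_+\approx4/(e^2n^2b)$. For the values of $n$ below, $u_-$ and $u_0$ are less than $10^{-50}$, $\ell_-\approx\ell_0$ and $\ell_+=0$. For $4\le k\le10^6$, Theorem~\ref{th:cut}(ii) gives $u_\pm\approx1/(en)$, with relative error below $10^{-3}$. For $k=\infty$, \eqref{e:rare} gives $u_\pm\approx2/n$. The resulting confidences follow; the last row uses \eqref{e:gap}.
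\begin{center}
\begin{tabular}{lccc}
\toprule
Family&$n=10^{10}$&$n=10^{11}$&$n=3\times10^{11}$\\
\midrule
$\M_1$&$0.14$&$0.94$&$1.4\times10^{-6}$\\
$\M_k$, $4\le k\le10^6$&$1.2\times10^{-3}$&$1.2\times10^{-2}$&$3.4\times10^{-10}$\\
$\M_\infty$&$2.2\times10^{-4}$&$2.2\times10^{-3}$&$6.3\times10^{-11}$\\
$\mathcal H_{1/2}$&$>0.9999$&$>0.9999$&$>0.9999$\\
\bottomrule
\end{tabular}
\end{center}
The $94\%$ confidence at $n=10^{11}$ depends almost entirely on the assumption of short memory.
\end{example}

\section{Discussion}\label{s:disc}

\subsection{Do the Results Depend on the Modelling Conventions?}\label{s:rob}

\emph{Reducible chains.} Excluding them does not change $c_k$. It is enough to consider $k\le n-1$. Given a chain of type $\pm$, mix its law on words of length $k+1$ with a small amount of the i.i.d.\ law having the same $x$. This defines a chain with the same $x$ and type, all of whose transition probabilities are positive. Its likelihood tends to the original one as the amount tends to $0$. Indeed, either all subwords of $w$ of length $k+1$ have positive limiting probability, and each factor of the likelihood converges, or one does not, and the likelihood tends to $0$.

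\emph{Uncorrelated neighbours.} For $k\ge2$, the equation $q=x(1-x)$ does not imply independence. One might let $\phi_0$ cover all laws that satisfy it. The pointwise results in the appendix solve this version too. For $s=0$, use \eqref{e:odds} with $\ell_0=\ell_+$ and $u_0=u_-$. For $s\ge1$, we get $\ell_0=0$ and so $c_k=0$.

\emph{Stationarity.} Suppose we ask only that all successive pairs of outcomes have the same distribution $\mu$. Then the largest value of $P(w)$ is $m=\min_i\mu(w_iw_{i+1})$. This is clearly an upper bound. If $m<1$, the distributions $(\mu-m\delta_{w_iw_{i+1}})/(1-m)$ have matching marginals, so they define a time-inhomogeneous Markov chain. Mixing that chain with mass $m$ on $w$ attains the bound. Thus Theorem~\ref{th:all}(iii) holds with $A$, $B$, $G$ replaced by the indicators that $w$ contains $00$, a change of outcome, and $11$. The values $\ell_\pm$ are those for $\M_\infty$, because $P(0^n)\ge1-x-(n-1)q$ still holds by the union bound.

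\subsection{Limitations and Future Work}
For $k<n-1$ and records with failures, we do not have closed forms for $u_\pm$. Theorem~\ref{th:cut}(ii) is very accurate when it applies and $kb$ and $\beta$ are small. The constant in Theorem~\ref{th:cut}(i), however, grows quickly with $k$. Theorem~\ref{th:gap} does not decide the boundary case $\rho=1-\epsilon/b$. Finally, PK5 needs evidence from outside the test record, for instance about how the system and its environment are reset.

\section{Concluding Remarks}\label{s:end}
The conservative confidence problem of Salako and Zhao has an exact solution without any Markov assumption. It shows that confidence obtained from a first-order model can be optimistic by orders of magnitude. It also shows which belief an assessor should try to justify. If positive dependence is possible and the engineering goal is nonzero, no bound on the length of the memory lets further successes take confidence to $1$. A bound on persistence below $1-\epsilon/b$ does, under the conditions of Theorem~\ref{th:gap}.

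\appendix
\section{Exact Conservative Confidence}

\subsection{Proof of Lemma~\ref{lem}}
Klotz chains of either type approximate any i.i.d.\ law with $0<x<1$, keeping $x$ fixed. Hence $\ell_\pm\le\ell_0$ and $u_\pm\ge u_0>0$.

Given a feasible prior, put $t_\sigma=\Pr(X>\epsilon,\text{ type }\sigma)$. These numbers satisfy the constraints in \eqref{e:odds}, and
\[
\E[P(w)\mathbf 1_{X\le b}]\ge\sum_\sigma(\phi_\sigma-t_\sigma)\ell_\sigma\ge O\sum_\sigma t_\sigma u_\sigma\ge O\,\E[P(w)\mathbf 1_{X>b}].
\]
So $c\ge O/(1+O)$. Conversely, take a minimising $t$. Put mass $\phi_\sigma-t_\sigma$ on a law that nearly attains $\ell_\sigma$, and mass $t_\sigma$ on a law that nearly attains $u_\sigma$. These priors are feasible, and their posterior odds approach $O$.

A ratio of affine functions with positive denominator attains its minimum over a polytope at a vertex. At a vertex here, at most one $t_\sigma$ lies strictly between $0$ and $\phi_\sigma$. This gives the six candidates.

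For the lower bound in \eqref{e:sand}, use $\phi_0-t_0\ge\theta-\phi$. For the upper bound, choose $t$ with $t_\sigma=\min(\phi_\sigma,1-\theta)$, and note that the numerator in \eqref{e:odds} is at most $\theta\ell_0$. \qed

\subsection{Two Constructions}
Let $\delta_0$ and $\delta_1$ be the laws of the constant sequences. Let $\delta_{\rm alt}$ be the law of the alternating sequence with a uniformly random phase. For $(x,q)\in\mathcal R$, the law
\[
Q_{x,q}=(1-x-q)\,\delta_0+(x-q)\,\delta_1+2q\,\delta_{\rm alt}
\]
has parameters $(x,q)$. It satisfies $T_i=T_{i-2}$, so it lies in $\M_2$.

For $q>0$, a \emph{run process} is a stationary alternating renewal process whose failure runs have mean length $x/q$ and whose success runs have mean length $(1-x)/q$. One cycle has mean length $1/q$, so its parameters are $(x,q)$. Given the past, the chance that the current run ends depends only on its symbol and its length so far. If the last $j$ outcomes determine this chance, the process lies in $\M_j$. Geometric variables below take values in $\{1,2,\dots\}$.

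\subsection{Proof of Theorem~\ref{th:free}}
\emph{Stage 1: $P(0^n)\ge g_j(x,q)$ for $P\in\M_k$.} We may assume $a>q$. Put $z_i=P(0^i)$. Then $z_1=1-x$, and $z_i-z_{i+1}=P(0^i1)\le q$ for $i\ge1$. So $z_j\ge a$. Also $z_n=z_j(z_{j+1}/z_j)^{n-j}$, by the Markov property if $j=k$ and trivially if $j=n-1$. Therefore
\[
z_n\ge z_j(1-q/z_j)^{n-j}\ge a(1-q/a)^{n-j}.
\]

\emph{Stage 2: the bound is attained at every $(x,q)$.} If $q=0$, use $Q_{x,0}\in\M_1$. Otherwise use a run process with geometric failure runs, and choose the success runs as follows.

If $a>q$, let their length be $j-1$ plus a geometric variable with mean $a/q$. The mean is $(1-x)/q$, as required. Here $z_j=q\cdot a/q=a$, and after $j$ successes the chance of a failure is $q/a$. So $z_n=g_j(x,q)$.

If $a\le q$, then $1\le(1-x)/q\le j$. Take any distribution on $\{1,\dots,j\}$ with this mean, which gives $z_n=0$. In both cases the process lies in $\M_j\subseteq\M_k$.

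\emph{Stage 3: optimise over $(x,q)$.} The function $g_j$ is continuous and nonincreasing in each argument. For $x\le\epsilon$, type $-$ has $q\le\epsilon$, and type $+$ has $q<x(1-x)\le\epsilon(1-\epsilon)$. Both limits can be approached at $x=\epsilon$. This gives $\ell_\pm$.

For every law, $P(0^n)\le P(00)=1-x-q$, with equality for $Q_{x,q}$. Letting $x\downarrow b$ with $q=0$ gives $u_+=1-b$ for all $k$. Letting $x\downarrow b$ and $q\downarrow x(1-x)$ gives $u_-=(1-b)^2$ for $k\ge2$. For $k=1$ the likelihood is $g_1(x,q)$, whose supremum over type $-$ with $x>b$ is $(1-b)^n$. \qed

\subsection{Proof of Theorem~\ref{th:all}}
\emph{Stage 1: part (i).} Take $x=\epsilon$, and any $q$ with $x/2\le q\le\min\{x,(1-x)/2\}$. Since $0<x<\frac12$, the value $x(1-x)$ is interior to this interval. So the correlation can be negative, zero or positive.

If $w_i\ne w_{i+2}$ for some $i$, then $Q_{x,q}(w)=0$. Otherwise $w$ contains $111$ or $101$, because $s\ge1$ and $n\ge4$. Then take a run process whose failure runs have length $1$ or $2$, and whose success runs have length $1$ plus a geometric variable. The required means are available because $1\le x/q\le2\le(1-x)/q$. This process lies in $\M_2$ and never produces $111$ or $101$.

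So $\ell_\pm=0$, and the numerator in \eqref{e:odds} is $(\phi_0-t_0)\ell_0$. It can vanish exactly when $\ell_0=0$ or $\phi_0\le1-\theta$, that is, when $p_l=0$ or $\phi\ge\theta$.

\emph{Stage 2: the upper bound in (ii).} Suppose $w$ occurs in a binary sequence starting at position $t$, and again at $t'>t$. Then $t'-t\ge p$, since a difference below $n$ is a period of $w$. We claim that the pairs starting at positions $t,\dots,t'-1$ include all the pairs \eqref{e:pairs}, with multiplicity.

If $p<n$, then $w_{p+1}=w_1$, so the pairs starting at $t,\dots,t+p-1$ are exactly those in \eqref{e:pairs}. If $p=n$, the pairs starting at $t,\dots,t+n-2$ supply all but $w_nw_1$. Since $n-1$ is not a period, $w_n\ne w_1$. The sequence equals $w_n$ at position $t+n-1$ and $w_1$ at position $t'$. So a pair $w_nw_1$ starts in $[t+n-1,t'-1]$. This proves the claim.

Let $W_M$ count the occurrences of $w$ in $T_1\dots T_M$. Apply the claim to successive occurrences. It shows that $T_1\dots T_M$ contains at least $A(W_M-1)$ pairs $00$, at least $B(W_M-1)$ pairs $01$, and at least $G(W_M-1)$ pairs $11$. Take expectations, divide by $M$ and let $M\to\infty$:
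\[
A\,P(w)\le1-x-q,\qquad B\,P(w)\le q,\qquad G\,P(w)\le x-q.
\]

\emph{Stage 3: the bound is attained.} Let $R$ be the law of the periodic repetition of $w_1\dots w_p$, with a uniformly random phase. Then $R(w)\ge1/p$, and $R$ gives the pairs $00$, $01$, $11$ the probabilities $A/p$, $B/p$, $G/p$. With $U=U(x,q)$, put
\[
P=pU\,R+(1-x-q-AU)\,\delta_0+(x-q-GU)\,\delta_1+2(q-BU)\,\delta_{\rm alt}.
\]
The weights are nonnegative, and they sum to $1$ because $p=A+2B+G$. This law has parameters $(x,q)$ and $P(w)\ge U$.

\emph{Stage 4: part (iii).} As $U$ is continuous, we may maximise over the closures of the two regions. These are given by $x\ge b$ together with $q\le x(1-x)$ for type $+$, or $q\ge x(1-x)$ for type $-$. For $z\ge0$, a pair $(x,q)$ lies in $\mathcal R$ and has $U(x,q)\ge z$ exactly when
\[
zB\le q\le\min\{1-x-zA,\ x-zG\}.
\]
Add the constraint on $q$ for the type in question. A suitable $q$ exists exactly when each lower bound on it is at most each upper bound. Solving those inequalities for $z$ gives the formulas for $u_\pm$.

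Now suppose $B+G\le b(A+B)$. For $x\ge b$ we have $B+G\le x(A+B)$ and $A\ge(1-x)(A+B)$. Hence
\[
\min\left\{\frac{x(1-x)}B,\ \frac x{B+G}\right\}\ge\frac{1-x}{A+B}\ge\frac{(1-x)^2}A.
\]
So $u_+=(1-b)/(A+B)$, and $u_-$ is the maximum of $\min\{(1-x)^2/A,\,x^2/G\}$. That maximum occurs at $x=\max\{b,\sqrt G/(\sqrt A+\sqrt G)\}$, which gives \eqref{e:rare}. \qed

\section{Finite Memory and Limited Persistence}

\subsection{Proof of Theorem~\ref{th:cut}}
View $P\in\M_k$ as a chain on the de Bruijn graph, with transition probabilities $p_e$ and stationary distribution $\pi$. Put $V=2^k$ and $o'=0^{k-1}1$. Let $y$ be the probability of the edge from $o$ to $o'$, and let $m$ count the traversals of the loop at $o$. Then
\begin{equation}\label{e:lik}
P(w)=\pi(o)\,y^C(1-y)^m\,J,\qquad J=\prod_{e\text{ not starting at }o}p_e^{N_e}.
\end{equation}
Every step other than the loop at $o$ corresponds to a window of length $k+1$ containing a failure. There are at most $(k+1)s$ such steps, so $m\ge n-3ks\ge n/2$.

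Suppose the chain is irreducible on the support of $\pi$, and that this support contains $o$ and $o'$. Let $h$ be the mean time to reach $o$ from $o'$. The mean return time to $o$ is $1+yh$. Together with the union bound, this gives
\begin{equation}\label{e:kac}
\pi(o)=\frac1{1+yh},\qquad x\le1-\pi(o)\le kx.
\end{equation}

\emph{Stage 1: the upper bound in (i).} Let $x>b$ and $P(w)>0$. We first show that
\begin{equation}\label{e:J}
J\le(V2^Vy/b)^\kappa.
\end{equation}
This is trivial if $\kappa=0$, so let $\kappa\ge1$. The support $\Sigma$ of $\pi$ is a union of closed communicating classes, and the walk stays in the class of $o$. Any other class would be a trap that is never visited, forcing $\kappa=0$. So the chain is irreducible on $\Sigma$, and \eqref{e:kac} gives $h>b/y$.

Give edge $e$ the length $-\log p_e$. For $v\in\Sigma$ let $d(v)$ be the distance from $v$ to $o$, and let $D=\max_{\Sigma}d$. A shortest path can be taken to have fewer than $V$ edges. So, from every state of $\Sigma$, the chain reaches $o$ within $V$ steps with probability at least $e^{-D}$. Thus $h\le Ve^D$, and
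\begin{equation}\label{e:D}
e^{-D}\le Vy/b.
\end{equation}

Start at a state with $d=D$, and follow a most probable edge $V$ times. Each such edge has length at most $\log2$, so $d$ stays at least $D-V\log2$. Some state is repeated, which gives a cycle. Hence $S_t=\{v\in\Sigma:d(v)>t\}$ is a trap whenever $0\le t<D-V\log2$.

For an edge $e=(v,v')$ of the walk, $-\log p_e\ge\max\{d(v)-d(v'),0\}$. The right side is $0$ if $v=o$. Therefore
\begin{align*}
-\log J&\ge\sum_{e=(v,v')}N_e\max\{d(v)-d(v'),0\}\\
&=\int_0^\infty\#\{\text{steps leaving }S_t\}\,dt\ \ge\ \kappa\,(D-V\log2).
\end{align*}
With \eqref{e:D}, this proves \eqref{e:J}.

Put $i=C+\kappa\le2C$. Then $y^i(1-y)^m\le y^ie^{-my}\le(i/(em))^i\le(2C/n)^i$. So \eqref{e:lik} and \eqref{e:J} give $P(w)\le(4V2^V)^s\,\Psi$.

\emph{Stage 2: the lower bound in (i).} Among the traps with exactly $\kappa$ exits, choose $S$ with the fewest states. Every $v\in S$ has an edge into $S$. Otherwise $S\setminus\{v\}$ would still be a trap, and it would have no more exits, because the closed walk enters $v$ as often as it leaves $v$.

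Set $y=C/n$. For $0<\eta\le\frac12$, give each edge leaving $S$ probability $\eta$, and the other edge from the same state probability $1-\eta$. At all remaining states except $o$, give both edges probability $\frac12$. This chain is irreducible, and $h=h(\eta)$ is continuous. We need two estimates.
\begin{itemize}
\item Every state other than $o$ can be reached from $o'$ in at most $k-1$ steps, avoiding $o$. So from $o'$ the chain reaches $S$ before $o$ with probability at least $2^{1-k}$. It then stays in $S$ for a mean time of at least $1/\eta$. Hence $h(\eta)\ge2^{1-k}/\eta$.
\item From any state, $k$ successes lead to $o$. Hence $h(\frac12)\le kV$.
\end{itemize}

By the first estimate, $yh(\eta)\ge2kb$ holds at $\eta_0=y/(kVb)$. Also $\eta_0\le\frac12$, since $y\le b$. Choose the largest $\eta\in[\eta_0,\frac12]$ with $yh(\eta)\ge2kb$. Either $\eta=\frac12$ or $yh(\eta)=2kb$, so in both cases $yh\le kV$. Now \eqref{e:kac} gives
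\[
\pi(o)\ge\frac1{1+kV},\qquad x\ge\frac{2b}{1+2kb}>b.
\]

In the product $J$, the $\kappa$ exits from $S$ each contribute $\eta$. There are at most $(k+1)s$ other factors, each at least $\frac12$. Also $(1-y)^m\ge(1-y)^n\ge4^{-C}$, since $y\le\frac12$. Therefore
\[
P(w)\ge\frac{4^{-C}\,2^{-(k+1)s}\,(kV)^{-\kappa}}{1+kV}\,\Psi.
\]
As $\kappa\le C\le s$ and $s\ge1$, this is at least $K^{-s}\Psi$ for a constant $K$ depending only on $k$.

It remains to check the type. On the open cube of transition probabilities, $q-x(1-x)$ is a rational function that is not identically zero. So our chain is a limit of chains of type $-$ or $+$ with $x>b$, and $\max(u_-,u_+)\ge P(w)$. The bounds on $c_k/(1-c_k)$ now follow from \eqref{e:sand}.

\emph{Stage 3: part (ii).} Maximising separately at each state gives $P(w)\le\prod_ep_e^{N_e}\le\widehat L$.

Let $\widehat P$ be the chain on the visited states with transition probabilities $N_e/N_v$. Because the walk is closed, $N_v/(n-k)$ is its stationary distribution. At most $ks$ steps start from a state other than $o$. So
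\[
\widehat P(w)\ge\nu\widehat L,\qquad\widehat P(1)=\frac s{n-k},\qquad\widehat P(11)=\frac r{n-k}.
\]
Since $n\ge1/b\ge6k$, we have $0<\widehat P(1)\le6b/5\le1/5$. In particular $\beta<\frac12$. Note that a mixture of two chains on disjoint sets of states is again in $\M_k$.

If $1^k$ is not visited, take $(1-b)\widehat P+b\,\delta_1$. It has $b<x\le11b/5$ and $P(11)\ge b>x^2$, so it has type $+$. If neither alternating state is visited, take $(1-2\beta)\widehat P+2\beta\,\delta_{\rm alt}$. It has $x>\beta\ge b$ and $P(11)\le\beta^2<x^2$, so it has type $-$. These two laws give the lower bounds.

\emph{Stage 4: part (iii).} The rotations of a nonzero word of length $k$ form a cycle, and hence a trap. If $\kappa\ge1$, the walk visits every such rotation class. Choose one window of $w$ from each class. A class has at most $k$ members, all with the same number of ones, and the words of length $k$ contain $k2^{k-1}$ ones in total. So the chosen windows contain at least $2^{k-1}$ ones. Each failure lies in at most $k$ windows, so $ks\ge2^{k-1}$.

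Conversely, a cyclic de Bruijn sequence contains each word of length $k$ once, and has $2^{k-1}$ ones. Write it out starting at $0^k$, and append $k$ zeros. Then append any remaining failures, followed by enough successes to meet the hypotheses. The walk visits every state and returns to $o$, so it leaves every trap. \qed

\subsection{Proofs of Theorem~\ref{th:gap} and Corollary~\ref{cor}}
\emph{Stage 1: an upper bound on the likelihood.} Let $\pi$ be the law of $Z_1$. On $L^2(\pi)$, let $H$ be the transition operator and $\Pi$ the projection onto constants. PK5 says that $\|H-\Pi\|\le\rho$. Write
\[
H=(1-\rho)\Pi+\rho F,\qquad F=\Pi+(H-\Pi)/\rho.
\]
The two terms of $F$ act on orthogonal invariant subspaces, so $\|F\|\le1$.

Let $I_0$ and $I_1$ be multiplication by the indicators of $f=0$ and $f=1$. Then $\|I_0\Pi I_0\|=1-x$, so $\|I_0HI_0\|\le1-(1-\rho)x$. Every $I_iHI_j$ has norm at most $1$, and
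\[
P(w)=\big\langle1,\ (I_{w_1}HI_{w_2})\cdots(I_{w_{n-1}}HI_{w_n})\,1\big\rangle.
\]
At least $n-1-2s$ of the successive pairs in $w$ equal $00$. So $u_\pm\le(1-(1-\rho)b)^{n-1-2s}$, and \eqref{e:sand} gives \eqref{e:gap}.

\emph{Stage 2: a matching lower bound.} The Klotz chain with \emph{pfe} $x$ and correlation $\rho$ has type $+$ and lies in $\mathcal H_\rho$. It moves from $0$ to $1$ with probability $(1-\rho)x$, and from $1$ to $0$ with probability $(1-\rho)(1-x)$. Let $x\downarrow b$. In the limit, both initial probabilities and all transition probabilities are at least $(1-\rho)b$. At most $2s$ transitions involve a failure, so
\begin{equation}\label{e:low}
u_+\ge\big((1-\rho)b\big)^{2s+1}\big(1-(1-\rho)b\big)^{n}.
\end{equation}
If $p_l>0$ and $s=o(n)$, then \eqref{e:iid} gives $n^{-1}\log\ell_0\to\log(1-\epsilon)$. The limit in Theorem~\ref{th:gap} follows from \eqref{e:gap}, \eqref{e:low} and the upper bound in \eqref{e:sand}.

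\emph{Stage 3: the corollary.} The chains of Stage 2 lie in every $\M_k$. So \eqref{e:low} holds over $\M_k$ for every $\rho\in(0,1)$. Choose $\rho>1-\epsilon/b$. Since $\ell_0\le(1-\epsilon)^{n-s}$ and $s=o(n)$, we have $\ell_0/u_+\to0$. The upper bound in \eqref{e:sand} then gives $c_k\to0$. \qed

\end{document}
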